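# DECONVOLUTION RATES FOR INDEPENDENT, ORDINARY SMOOTH COEFFICIENTS IN RANDOM COEFFICIENT REGRESSION

Claude

*Autonomous unpublished manuscript*

One response is observed for each of $n$ cases, and is linear in the covariates with case-specific coefficients. With bounded covariates, the coefficient density can in general be estimated only at a logarithmic rate. We consider independent coefficients having exponential tails and characteristic functions of exact polynomial decay, of order at least one. For one covariate of nonconstant modulus, or several independent such covariates, we find the minimax rate, up to logarithmic factors, under every design distribution. It is polynomial, and is the rate that would apply if the laws of all the other coefficients were known. For arbitrary designs, including finite and polynomial ones, an explicit criterion separates two cases: either the densities are not identified, or they are estimable at a polynomial rate. Polynomial rates persist when the coefficients are mixed by an unknown invertible matrix, provided that the design density is bounded below on some open set.

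## 1. Introduction

Suppose that $n$ cases are sampled from a population, and that each yields a covariate vector $X=(X_0,\dots,X_p)$, with $X_0=1$ and $p\ge1$, together with a single response

$$Y=B_0+B_1X_1+\dots+B_pX_p. \tag{1.1}$$

The vector $B=(B_0,\dots,B_p)$ is unobserved, differs from case to case and is independent of $X$. How accurately can its distribution be estimated when the covariates are of the kind met in practice, that is, bounded, light-tailed or discrete?

Beran, Feuerverger and Hall (1996) treated (1.1), for $p=1$, as a problem of Radon inversion. Their estimator converges at a polynomial rate when the design density has polynomial tails, and they remarked that its rate is only logarithmic for a Normal design. Later work showed that the difficulty is intrinsic. The polynomial rates of Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020) need heavy-tailed covariates. For bounded covariates, the optimal rates under finite smoothness are logarithmic [Hohmann and Holzmann (2016), Gaillac and Gautier (2022), Cholaquidis (2026)]; Gaillac and Gautier obtain polynomial rates for supersmooth densities. Finite designs do not identify an unrestricted law at all. See Gaillac and Gautier (2021) on identification.

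The older form of the model takes $B_0,\dots,B_p$ to be *independent*. Hildreth and Houck (1968) estimated the means and variances. Beran and Hall (1992) estimated the distributions consistently from a slowly growing number of moments. When $p=1$ and the covariate can vanish, the intercept is observed directly and the slope follows by deconvolution [cf. Heckman, Smith and Clements (1997)]. Beyond such cases we know of no optimal rates for the independent model, nor of a polynomial rate for as simple a design as the uniform distribution on $[1,2]$.

We study independent coefficients with exponential tails whose characteristic functions satisfy $|\phi_j(u)|\asymp(1+|u|)^{-\alpha_j}$, where $\alpha_j\ge1$. This is the ordinary smooth condition of deconvolution theory [Fan (1991)]. Under these assumptions we prove three results.

First, for independent covariates of nonconstant modulus, we determine the minimax mean integrated squared error, up to logarithmic factors, whatever their distributions. Nothing beyond those factors is lost by not knowing the laws of the other coefficients. For $p=1$ the rate for the slope density is

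$$n^{-(2\alpha_1-1)/(2\alpha_0+2\alpha_1)}, \tag{1.2}$$

whether the covariate is Normal, is confined to a short interval or takes just two values of different modulus. The double gamma example in Remark 4.4 of Beran, Feuerverger and Hall (1996) satisfies our assumptions.

Second, for completely arbitrary designs we give a necessary and sufficient condition for identification, and show that it already implies a polynomial rate. It holds whenever the $X_j$ are linearly independent and so are the $X_j^2$. Thus any design that permits the classical estimation of means and variances permits estimation of the densities at a polynomial rate.

Third, we allow dependent coefficients $\Lambda B$, where $\Lambda$ is an unknown invertible matrix. If the design density is bounded below on an open set, the joint density is estimable at a polynomial rate. For bounded designs that rate is minimax up to logarithmic factors.

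Several of our tools have antecedents. The estimator is of the minimum distance type introduced for (1.1) by Beran and Millar (1994). Infinite products like (2.2) below were used by Belomestny (2003) for a weighted sum of two identically distributed variables. Exponential sums in the weights of a linear form go back to Linnik [see Kagan, Linnik and Rao (1973)], and rank conditions on powers of the weights appear in Székely and Rao (2000). Recovering a mixing matrix from cumulants is standard in independent component analysis [Comon (1994)]. Li and Vuong (1998) and Bonhomme and Robin (2010) obtain polynomial rates for independent factors, but their methods need several measurements on each case.

Section 2 defines the estimator, Section 3 states the results and Section 4 proves them.

## 2. Methodology

**2.1. *The class of distributions.*** Fix a constant $K$. For $\alpha=(\alpha_0,\dots,\alpha_p)\in[1,K]^{p+1}$, let $\mathcal F(\alpha)$ be the class of laws $F$ of $B$ that satisfy the following condition.

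**(C1)** The variables $B_0,\dots,B_p$ are independent, and for all $j$ and all real $u$,

$$E\exp(|B_j|/K)\le K,\qquad K^{-1}\le(1+|u|)^{\alpha_j}|\phi_j(u)|\le K .$$

Each $B_j$ then has a square integrable density $f_j$. Examples, for $K$ large, are Laplace laws, gamma laws of shape at least one, and their translates and convolutions. Put

$$a=\alpha_0+\dots+\alpha_p,\qquad \mathcal F=\bigcup_\alpha\mathcal F(\alpha),\qquad \Phi_F(\xi)=\prod_{j=0}^p\phi_j(\xi_j).$$

The model states that

$$\phi(u\mid x)\equiv E(e^{iuY}\mid X=x)=\Phi_F(ux). \tag{2.1}$$

To see why independence helps, let $p=1$, and let the covariate take values $x\neq0$ and $\gamma x$ with $0\le\gamma<1$. In the ratio $\phi(u/x\mid x)/\phi(u/x\mid\gamma x)$ the intercept cancels, leaving $\phi_1(u)/\phi_1(\gamma u)$. Hence

$$\phi_1(u)=\prod_{m\ge0}\frac{\phi(\gamma^mu/x\mid x)}{\phi(\gamma^mu/x\mid\gamma x)}. \tag{2.2}$$

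No analytic continuation is involved. Later factors concern lower frequencies, and so are easier to estimate than the first.

**2.2. *The estimator.*** In general no formula like (2.2) is available, and we fit (2.1) directly. Transform each observation to $\Theta=X/|X|$ and $R=Y/|X|$, obtaining $(\Theta_m,R_m)$ for $1\le m\le n$. Define

$$L_t(F)=\frac1{nt}\sum_{m=1}^n\int_0^t\big|e^{iuR_m}-\Phi_F(u\Theta_m)\big|^2\,du .$$

We ask for a good fit on all frequency ranges at once. Let $\hat F$ minimize over $\mathcal F$ the quantity

$$\max_{t}\Big\{L_t(F)-\min_{G\in\mathcal F}L_t(G)\Big\}, \tag{2.3}$$

where $t$ runs through the numbers $1,2,4,\dots$ not exceeding $n$. The class $\mathcal F$ is weakly compact and the criterion is continuous, so a measurable minimizer exists. Write $\hat f_j$ for its marginal densities. The estimator uses $K$, but it has no bandwidth and uses neither $\alpha$ nor the design distribution.

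## 3. Theory

It helps to see first what could be achieved if all laws but that of $B_j$ were known. Then $Y/X_j$ would equal $B_j$ plus an error with known characteristic function $\prod_{k\ne j}\phi_k(uX_k/X_j)$. The fraction of the information at frequency $t$ that survives this error is measured by

$$I_j(t)=E\Big[\mathbf 1\{X_j\ne0\}\prod_{k\ne j}\big\{1+t\min(1,|X_k/X_j|)\big\}^{-2\alpha_k}\Big].$$

One expects to estimate $\phi_j(t)$ with variance about $1/\{nI_j(t)\}$. Signal and noise then balance at the frequency $T_j=T_j(n)$ that solves

$$nI_j(T_j)=T_j^{2\alpha_j}, \tag{3.1}$$

and the frequencies beyond it contribute $T_j^{1-2\alpha_j}$ to the integrated squared error. If $P(X_j\neq0)>0$, then $cn^{1/(2a)}\le T_j\le n^{1/2}$ for large $n$.

Here and below, $c$ and $C$ are positive constants depending only on $p$, $K$, $\alpha$ and the law of $X$. We write $u\preceq v$ if $u\le C(\log n)^Cv$ for all large $n$. Put

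$$\mathcal R_j=\sup_{F\in\mathcal F(\alpha)}E\int(\hat f_j-f_j)^2 .$$

Lower bounds require $K\ge K_0(\alpha)$, so that the laws with characteristic functions $(1+u^2)^{-\alpha_j/2}$ satisfy (C1) with room to spare. We shall refer to two conditions on the design.

**(C2)** The covariates $X_1,\dots,X_p$ are independent, and none of $|X_1|,\dots,|X_p|$ is constant.

**(C3)** The random variables $X_0,\dots,X_p$ are linearly independent, and so are $|X_0|^s,\dots,|X_p|^s$ for some $s>0$.

**THEOREM 3.1.** *Let $0\le j\le p$.*

(i) *Under* (C2), $\mathcal R_j\preceq T_j^{1-2\alpha_j}$.

(ii) *Let $K\ge K_0(\alpha)$, and let the design be arbitrary with $P(X_j\ne0)>0$. For large $n$, every estimator of $f_j$ has maximum mean integrated squared error over $\mathcal F(\alpha)$ at least $cT_j^{1-2\alpha_j}$. This remains true if all the laws are symmetric and those of $B_k$, $k\ne j$, are known.*

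**THEOREM 3.2.** *Let the design be arbitrary.*

(i) *If* (C3) *fails and $K\ge K_0(\alpha)$, then two distinct members of $\mathcal F(\alpha)$ give the same law of $(X,Y)$.*

(ii) *If* (C3) *holds, then $\mathcal R_j\preceq n^{-\min(2\alpha_j-1,\,4)/(4a)}$ for every $j$.*

(iii) *If $X_0^k,\dots,X_p^k$ are linearly independent for each integer $k$ with $1\le k\le a+1$, then $\mathcal R_j\preceq n^{-(2\alpha_j-1)/(2a+2)}$.*

(iv) *We have $\mathcal R_j\preceq n^{-(2\alpha_j-1)/(2a)}$ in each of the following cases:*

 (a) *no $|X_k|$, $k\ge1$, is almost surely a function of the other covariates;*

 (b) *the condition in* (iii) *holds, and $\mathcal F$ is restricted, in both* (2.3) *and $\mathcal R_j$, to laws whose marginals are symmetric about unspecified points.*

For dependent coefficients, let $\mathcal G(\alpha)$ consist of the laws of $\Lambda B$, where $B$ has a law in $\mathcal F(\alpha)$ and $\Lambda$ is a square matrix with $\|\Lambda\|,\|\Lambda^{-1}\|\le K$. The response is now $Y=(\Lambda B)^TX$. Let $f$ be the joint density of $\Lambda B$. Define $\hat f$ by (2.3), with $\bigcup_\alpha\mathcal G(\alpha)$ in place of $\mathcal F$ and with $\Phi_F$ the joint characteristic function.

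**THEOREM 3.3.** *Suppose that $(X_1,\dots,X_p)$ has a density that is bounded away from zero on some nonempty open set, and put $\alpha_*=\min_j\alpha_j$. Then*

$$\sup_{\mathcal G(\alpha)}E\int(\hat f-f)^2\preceq n^{-(2\alpha_*-1)/(2a)} .$$

*If in addition $X$ is bounded, and $K$ is sufficiently large in terms of $\alpha$ and the bound on $X$, then for large $n$ the minimax risk is at least $cn^{-(2\alpha_*-1)/(2a)}$.*

**REMARK 3.1** (One covariate). For $p=1$ the theorems cover every design. If $|X_1|$ is constant, the model is not identified. Otherwise $T_j^{1-2\alpha_j}$ is the minimax rate up to logarithmic factors. For the slope this is (1.2) whenever $E|X_1|^{2\alpha_0}<\infty$, and it is $n^{-(2\alpha_1-1)/(2\alpha_1+1)}$ for a Cauchy design. For the intercept it is $n^{-(2\alpha_0-1)/(2a)}$ if $X_1$ stays away from zero, and $n^{-(2\alpha_0-1)/(2\alpha_0+1)}$ if $X_1$ has a density that is positive and continuous at zero. With Laplace coefficients, (1.2) equals $n^{-3/8}$.

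**REMARK 3.2** (Several covariates). The design enters the upper bounds only through Lemma 4.2. They therefore persist if the law of $X$ dominates a positive multiple of a law satisfying the stated conditions, with $T_j$ computed from the latter. For a nonsingular Normal design this gives the minimax rate $n^{-(2\alpha_j-1)/(2\alpha_j+2\alpha_0+p-1)}$ for the $j$th slope, up to logarithmic factors. If all the $|X_k|$ are bounded away from zero and infinity, then $T_j\asymp n^{1/(2a)}$, so the exponent in Theorem 3.2(iv) cannot be improved.

**REMARK 3.3** (Functionally dependent covariates). In polynomial regression, $X=(1,U,\dots,U^p)$. If the support of $U$ contains $p+1$ positive points, Vandermonde's determinant shows that the condition in Theorem 3.2(iii) holds. Thus as many design points as there are coefficients suffice.

**REMARK 3.4** (Limitations). Some lower bound on the characteristic functions is needed. With a Normal intercept and a bounded covariate, estimating the slope density is at least as hard as Normal deconvolution, where rates under finite smoothness are logarithmic [Carroll and Hall (1988)]. Our condition also excludes characteristic functions with real zeros. We do not claim that the exponents in Theorem 3.2(ii) and (iii) are sharp. The minimization in (2.3) is not convex, and we have not studied its numerical properties.

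## 4. Proofs

**4.1. *Preliminaries.*** Write $\Phi$ and $\hat\Phi$ for the true and fitted characteristic functions. Put $\|g\|_t^2=t^{-1}\int_0^t|g(u)|^2du$ and $\|g\|_0=|g(0)|$. By (C1), every $\phi_j$ is analytic and bounded by $K$ in the strip $|\operatorname{Im}u|<1/K$.

**LEMMA 4.1.** *Let $J$ be an interval of length one, and let $g$ be analytic and bounded by $C$ within complex distance $c$ of $J$. For fixed $k$ and $N$,*

$$\sup_J|g^{(k)}|\preceq\|g\|_{L^2(J)}+n^{-N}.$$

*Such functions can be covered by $\exp\{C(\log n)^2\}$ balls of radius $n^{-2}$ in the supremum norm on $J$.*

PROOF. By Bernstein's approximation theorem, a polynomial of degree $O(\log n)$ approximates $g$ and its first $k$ derivatives on $J$ to within $n^{-N}$. Apply the inequalities of Markov and Nikolskii to this polynomial. For the covering, round its Chebyshev coefficients. □

Taking $N=K$ and using (C1), we find that every member of $\mathcal F$ satisfies

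$$|\phi_j'(u)/\phi_j(u)|\preceq1,\qquad |u|\le n. \tag{4.1}$$

**LEMMA 4.2.** *Let $\Theta$ be independent of the sample, and put $g(u)=\hat\Phi(u\Theta)-\Phi(u\Theta)$. With probability at least $1-1/n$, for each fixed $k\ge0$ and $u_0>0$,*

$$E_\Theta\|g^{(k)}\|_t^2\preceq n^{-1}\quad(0<t\le n/4),\qquad E_\Theta\sup_{|u|\le u_0}|g^{(k)}(u)|^2\preceq n^{-1}.$$

PROOF. Fix $t\in\{1,2,4,\dots\}$ with $t\le n$. For $G\in\mathcal F$ put $h(u)=\Phi_G(u\Theta)-\Phi(u\Theta)$ and $\delta(G)^2=E\|h\|_t^2$. If $F$ is the true law, $L_t(G)-L_t(F)$ is the average of $n$ independent copies of

$$\zeta=\|h\|_t^2-\frac2t\operatorname{Re}\int_0^t\{e^{iuR}-\Phi(u\Theta)\}\overline{h(u)}\,du ,$$

and $E\zeta=\delta(G)^2$.

Some coordinate of $\Theta$ has modulus at least $(p+1)^{-1/2}$, and all the exponents are at least one. Hence $|\Phi_G(u\Theta)|\le C/(1+|u|)$ for every $G$, and so $|\zeta|\le Ct^{-1}\log n$. Also

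$$E\Big\{\Big|\int_0^te^{iuR}\overline{h(u)}\,du\Big|^2\,\Big|\,\Theta\Big\}\le\int_0^t\!\!\int_0^t|\Phi\{(u-v)\Theta\}|\,|h(u)h(v)|\,du\,dv\le Ct\log n\,\|h\|_t^2 .$$

It follows that $\operatorname{var}\zeta\le Ct^{-1}\log n\,\delta(G)^2$. By Bernstein's inequality, the bound

$$|L_t(G)-L_t(F)-\delta(G)^2|\le\tfrac12\delta(G)^2+y \tag{4.2}$$

fails with probability at most $2\exp(-cnty/\log n)$.

By Lemma 4.1, the functions $\Phi_G$ on $\{|\xi|\le t\}$ have a $Cn^{-2}$-net of cardinality $\exp\{Ct(\log n)^2\}$. Take $y=C(\log n)^3/n$ with $C$ large. Then (4.2) holds for all $G$ and all the values of $t$ simultaneously, with probability at least $1-1/n$.

On this event the criterion (2.3) is at most $y$ at $F$, and hence at $\hat F$. So $L_t(\hat F)-L_t(F)\le y$, and (4.2) gives $\delta(\hat F)^2\le4y$. The remaining assertions follow on applying Lemma 4.1 to $g$ on unit intervals. □

The exceptional event contributes $O(1/n)$ to each risk, because the densities are bounded in $L^2$. In the proofs of upper bounds we therefore fix a sample outside this event, and $E$ denotes expectation over fresh design variables. The variable $t$ will never exceed a constant multiple of $n^{1/2}$.

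For complex $z\ne0$, let $\langle z\rangle$ be the smallest modulus of a logarithm of $z$. Then $\langle zw\rangle\le\langle z\rangle+\langle w\rangle$ and $\langle1/z\rangle=\langle\bar z\rangle=\langle z\rangle$. Define the even functions

$$D_j(u)=\langle\hat\phi_j(u)/\phi_j(u)\rangle,\qquad D(\xi)=\langle\hat\Phi(\xi)/\Phi(\xi)\rangle .$$

We have $D(\xi)\le C\log n$ for $|\xi|\le n$, and $\langle z\rangle\le2|z-1|$ for $|z-1|\le\frac12$. Therefore $D\preceq|\hat\Phi-\Phi|/|\Phi|$ for $|\xi|\le n$.

Let $\xi$ be a random scalar multiple of a vector distributed as $X$, and suppose that $c\le|\xi|\le C$ on an event $\Omega$. Lemma 4.2 and (C1) give

$$E\Big[\mathbf 1_\Omega\prod_l(1+t|\xi_l|)^{-2\alpha_l}\,\|D(\cdot\,\xi)\|_t^2\Big]\preceq n^{-1}. \tag{4.3}$$

In particular,

$$E\big[\mathbf 1_\Omega\|D(\cdot\,\xi)\|_t^2\big]\preceq n^{-1}(1+t)^{2a}. \tag{4.4}$$

**LEMMA 4.3.** *Let $\lambda>0$ be fixed and $n^c\le T\le n^{1/2}$. If $\|D_j\|_t\preceq\{(1+t)/T\}^\lambda$ for $t\le T$, then*

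$$\int(\hat f_j-f_j)^2\preceq T^{-\min(2\alpha_j-1,\,2\lambda)} .$$

*Moreover, if $\hat F\in\mathcal F(\hat\alpha)$, then $|\hat\alpha_j-\alpha_j|\le C/\log n$.*

PROOF. Take $t=T^{1/2}$. For large $n$ there is a point $u\in[t/2,t]$ with $D_j(u)\le1$, and (C1) then gives $|\hat\alpha_j-\alpha_j|\log t\le C$. This is the second assertion.

It follows that $|\hat\phi_j|\le C|\phi_j|$ on $[-T,T]$, so that $|\hat\phi_j-\phi_j|\le C|\phi_j|D_j$ there. It also follows that $\int_{|u|>T}(|\hat\phi_j|^2+|\phi_j|^2)\le CT^{1-2\alpha_j}$. A block $[t/2,t]$ with $1\le t\le T$ contributes $\preceq t^{1-2\alpha_j}(t/T)^{2\lambda}$ to $\int|\hat\phi_j-\phi_j|^2$, and $[0,1]$ contributes $\preceq T^{-2\lambda}$. Sum over dyadic blocks and use Plancherel's theorem. □

**4.2. *Proof of Theorem 3.1.***

*Step 1: A preliminary bound for the slopes.* For $k\ge1$, let $X'$ be obtained from $X$ by replacing $X_k$ with an independent copy $X_k'$. By (C2) we may choose $b\ge1$ and $\gamma\in(0,1)$ so that, for each $k\geq1$, the event

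$$\Omega=\{\max_l|X_l|\le b,\ \ |X_k|\ge1/b,\ \ |X_k'|\le\gamma|X_k|\}$$

has positive probability. For $0\le k,l\le p$ put

$$q_l(t)=E\big[(1+t|X_l|)^{-2\alpha_l}\mathbf 1\{|X_l|\le b\}\big],\qquad V_k(t)=\frac{(1+t)^{2\alpha_k}}{\prod_{l\ne k}q_l(t)} .$$

We claim that, for $k\ge1$,

$$\|D_k\|_t^2\preceq V_k(t)/n . \tag{4.5}$$

The vectors $\xi=X/X_k$ and $\xi'=X'/X_k$ differ only in coordinate $k$. Hence

$$D_k(u)\le D(u\xi)+D(u\xi')+D_k(uX_k'/X_k). \tag{4.6}$$

Let $W=\mathbf 1_\Omega\prod_{l\ne k}(1+t|X_l|)^{-2\alpha_l}$. By independence $EW\ge c\prod_{l\ne k}q_l(t)$, and by (4.3),

$$E\big[W\{\|D(\cdot\,\xi)\|_t^2+\|D(\cdot\,\xi')\|_t^2\}\big]\preceq(1+t)^{2\alpha_k}/n .$$

So for each $t$ there is a realization in $\Omega$ at which the term in braces is $\preceq V_k(t)/n$. Put $M(t)=\sup_{s\le t}\|D_k\|_s$. Since $V_k$ is increasing, (4.6) gives

$$M(t)\le M(\gamma t)+C(\log n)^C\{V_k(t)/n\}^{1/2}.$$

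After $O(\log n)$ iterations the argument of $M$ falls below $1/n$. There $M\le C/n$, because first moments are bounded. This proves (4.5).

*Step 2: Use of the most informative design points.* Fix $j$, and suppose that (4.5) holds for all $k\ne j$. Now put

$$\Omega=\{|X_j|\ge1/b,\ |X_l|\le b\text{ for }l\ne j\},\qquad\xi=X/X_j,\qquad W=\mathbf 1_\Omega\prod_{l\ne j}(1+t|\xi_l|)^{-2\alpha_l}.$$

We have

$$D_j(u)\le D(u\xi)+\sum_{k\ne j}D_k(u\xi_k). \tag{4.7}$$

Take squared norms, multiply by $W$ and use (4.3) and (4.5). This yields

$$nEW\,\|D_j\|_t^2\preceq(1+t)^{2\alpha_j}+\sum_{k\ne j}E\{WV_k(t|\xi_k|)\}.$$

Let $\tau=t/|X_j|$. On $\Omega$ we have $t|\xi_k|\le b\tau\le b^2t$. Also $q_l(b\tau)\ge cq_l(\tau)$ and $q_j(b^2t)\ge c(1+t)^{-2\alpha_j}$. Therefore, on $\Omega$,

$$WV_k(t|\xi_k|)\le C(1+t)^{2\alpha_j}\prod_{l\ne j,k}\frac{(1+\tau|X_l|)^{-2\alpha_l}\mathbf 1\{|X_l|\le b\}}{q_l(\tau)} .$$

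The product has conditional mean one given $X_j$. Consequently

$$\|D_j\|_t^2\preceq(1+t)^{2\alpha_j}/(nEW). \tag{4.8}$$

By Step 1, this argument applies to $j=0$. In that case $EW=\prod_{l\ge1}q_l(t)$, so (4.8) is (4.5) for $k=0$. The argument therefore applies to every $j$.

On $\Omega$ we have $|\xi_l|\le b^2\min(1,|\xi_l|)$ for $l\neq j$. So $W$ is at least $c\mathbf 1_\Omega$ times the integrand defining $I_j(t)$. That integrand and $\mathbf 1_\Omega$ are both nondecreasing in $|X_j|$ and nonincreasing in the other $|X_l|$. By independence they are nonnegatively correlated, whence $EW\ge cI_j(t)$.

For $t\le T_j$ we have $I_j(t)\ge I_j(T_j)$. Hence (4.8) and (3.1) give $\|D_j\|_t\preceq\{(1+t)/T_j\}^{\alpha_j}$, and Lemma 4.3 proves (i).

*Step 3: The lower bound.* Let $g_k$ be the density with characteristic function $(1+u^2)^{-\alpha_k/2}$. It is that of a difference of two independent gamma variables, and $g_k(z)\ge ce^{-2|z|}$. Give $B_k$ this density for $k\ne j$.

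Let $\chi$ be the convolution of the indicator of $[-\pi,\pi]$ with a smooth symmetric density on $[-1,1]$. Then $\chi\ge\frac12$ on $[-\pi,\pi]$. Its Fourier transform decreases faster than any power and vanishes at the nonzero integers. With $T=T_j$ and signs $\omega_l=\pm1$ indexed by the integers in $[T,2T]$, give $B_j$ the density

$$f_\omega(z)=g_j(z)+\eta T^{-\alpha_j}\chi(z)\sum_l\omega_l\cos lz .$$

The perturbation integrates to zero and is bounded by $2\eta$, since $\alpha_j\ge1$. Its Fourier transform is bounded by $C\eta(1+|u|)^{-\alpha_j}$. For small $\eta$, therefore, $\frac12g_j\le f_\omega\le\frac32g_j$ and (C1) holds. By orthogonality on $[-\pi,\pi]$,

$$\int(f_\omega-f_{\omega'})^2\ge c\eta^2T^{-2\alpha_j}\,\#\{l:\omega_l\ne\omega_l'\}. \tag{4.9}$$

Let $\omega$ and $\omega'$ differ only at $l$, and put $h=f_\omega-f_{\omega'}$. Condition on $X=x$. If $x_j=0$, the two laws of $Y$ agree. Otherwise put

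$$r_k=\tfrac12\min(1,|x_k/x_j|),\qquad N=\sum_{k\ne j}r_kB_k .$$

Gamma laws are self-decomposable, so $Y/x_j$ is distributed as $B_j+N$ plus an independent variable whose law does not involve $\omega$. Omitting that variable can only increase the Hellinger distance. The density of $B_j+N$ is at least $ce^{-2|y|}$.

Let $P_N$ be the law of $N$ and $\tilde h$ the Fourier transform of $h$. By Plancherel's theorem, the squared Hellinger distance is at most

$$C\int(h*P_N)^2(y)\,e^{2|y|}dy\le C\sum_\pm\int|\tilde h(u\pm i)|^2\prod_{k\ne j}|1+r_k^2(u\pm i)^2|^{-\alpha_k}du .$$

Write $v=1+\big||u|-l\big|$. We have $|1+r_k^2(u\pm i)^2|\ge\frac34(1+r_k^2u^2)$ and $1+r_kT\le(1+r_k|u|)v$. Also $|\tilde h(u\pm i)|\le C\eta T^{-\alpha_j}v^{-a-1}$. So the last display is at most

$$C\eta^2T^{-2\alpha_j}\prod_{k\ne j}(1+r_kT)^{-2\alpha_k}.$$

Averaging over $x$ bounds the squared Hellinger distance for one observation by $C\eta^2T^{-2\alpha_j}I_j(T)=C\eta^2/n$. For small $\eta$, Assouad's lemma [Tsybakov (2009), Theorem 2.12] shows that every estimator of $\omega$ has maximum expected Hamming error at least $cT$. Apply this to the $\omega$ for which $f_\omega$ is nearest to a given density estimator, and use (4.9). This proves (ii). □

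**4.3. *Proof of Theorem 3.2.***

*Step 1: Part* (i). Start from the laws with characteristic functions $(1+u^2)^{-\alpha_j/2}$. If $\sum_jc_jX_j=0$ almost surely for a nonzero vector $(c_j)$, translate $B_j$ by $\eta c_j$ with $\eta$ small.

Suppose instead that the $|X_j|^s$ are linearly dependent for every $s>0$. Consider the matrix whose rows are indexed by the points $x$ in the support of $X$, and whose entries are the functions $s\mapsto|x_j|^s$. All its minors of order $p+1$ vanish identically. Take a largest minor that does not vanish identically, and border it with one more column and an arbitrary row $x$. Expansion along that row gives

$$\sum_j|x_j|^s\sum_lc_{jl}\gamma_l^s=0\qquad\text{for all }s>0 .$$

Here the $\gamma_l>0$ are distinct, the $c_{jl}$ are not all zero, and neither depends on $x$. Distinct exponentials are linearly independent, so the measure $\sum_{j,l}c_{jl}\delta_{\gamma_l|x_j|}$ vanishes on $(0,\infty)$. Thus $\sum_{j,l}c_{jl}\{\cos(\gamma_lx_ju)-1\}=0$ for all $u$.

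Let $c_{jl}^\pm$ be the positive and negative parts of $c_{jl}$, and put

$$\phi_j^\pm(u)=(1+u^2)^{-\alpha_j/2}\exp\Big[\eta\sum_lc_{jl}^\pm\{\cos(\gamma_lu)-1\}\Big].$$

The second factor is a compound Poisson characteristic function. For small $\eta$ we obtain two distinct members of $\mathcal F(\alpha)$, and they give the same function (2.1).

*Step 2: Part* (iv)(a). Repeat Step 1 of Section 4.2, drawing $X_k'$ independently from the conditional law of $X_k$ given the other covariates. The event $\Omega$ again has positive probability for suitable $b$ and $\gamma$. Use (4.4), with $W=\mathbf 1_\Omega$, in place of (4.3). The recursion based on (4.6) gives

$$\|D_k\|_t^2\preceq(1+t)^{2a}/n \tag{4.10}$$

for $k\ge1$. Then (4.7) with $j=0$, together with (4.4), gives the same bound for $k=0$. Apply Lemma 4.3 with $T=n^{1/(2a)}$ and $\lambda=a$.

*Step 3: A system of dilation equations.* For the remaining parts no covariate need vary on its own, so all the unknown functions must be treated together. The next lemma carries a bound from the two ends of a frequency range to its interior. It rests on an inequality for compactly supported functions, of the kind used by Malgrange (1956).

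Let $\iota\in\{0,1\}$. Write $x^{[s]}=(\operatorname{sgn}x)^\iota|x|^s$, with $0^{[s]}=0$.

**LEMMA 4.4.** *Fix $\lambda>0$, and suppose that $X_0^{[s]},\dots,X_p^{[s]}$ are linearly independent for some $s>0$. Then the following holds for every sufficiently large constant $b$. Let $w_0,\dots,w_p$ be continuous, with $w_j(-u)=(-1)^\iota w_j(u)$, and put $S(u,x)=\sum_jw_j(ux_j)$. Let $A>0$ and $n^{-C}\le t_0\le1\le T\le n$. Assume that*

$$E\big[\|S(\cdot,X)\|_t^2\,\mathbf 1\{\max_l|X_l|\le b\}\big]\le A^2t^{2\lambda}\quad\text{for }0<t\le bT, \tag{4.11}$$

$$|w_j(u)|\le Au^\lambda\quad\text{for }u\in[0,t_0]\cup[T,b^2T]\text{ and all }j. \tag{4.12}$$

*Then $\|w_j\|_t\preceq At^\lambda$ for $0<t\le T$ and all $j$.*

PROOF. Put $w_j^\circ(u)=w_j(u)\mathbf 1\{t_0<|u|<T\}$, and define $S^\circ$ accordingly. Write

$$Q(w)=\int_0^\infty|w(u)|^2u^{-2\lambda-1}du .$$

Call $x$ *moderate* if its nonzero coordinates have moduli in $[1/b,b]$. For such $x$, the function $S^\circ(u,x)$ vanishes for positive $u$ outside $[t_0/b,bT]$. On that interval $|S^\circ-S|\le CAu^\lambda$, by (4.12). Summing (4.11) over $O(\log n)$ dyadic blocks gives

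$$E\big[Q\{S^\circ(\cdot,X)\}\mathbf 1\{X\text{ moderate}\}\big]\preceq A^2 . \tag{4.13}$$

Take points $x^{(0)},\dots,x^{(p)}$ for which the matrix $M(s)$ with entries $M_{mj}(s)=(x_j^{(m)})^{[s]}$ is not singular for all $s$. Let $Z(\tau)$ be the vector of Mellin transforms

$$Z_j(\tau)=\int_0^\infty w_j^\circ(u)u^{-\lambda-i\tau-1}du .$$

The corresponding transform of $S^\circ(\cdot,x^{(m)})$ is the $m$th coordinate of $M(\lambda+i\tau)Z(\tau)$. Put $P(\tau)=\det M(\lambda+i\tau)$. By Cramer's rule,

$$|P(\tau)|\,|Z(\tau)|\le C|M(\lambda+i\tau)Z(\tau)| . \tag{4.14}$$

The function $P$ is a nonzero linear combination of at most $N=(p+1)!$ exponentials $e^{ih\tau}$, with $h$ real. Translation in $\tau$ does not change the moduli of its coefficients. So its supremum over every unit interval $J$ is at least some $c_P>0$. The inequality of Turán and Nazarov [Nazarov (1994)] states that

$$\sup_J|P|\le(C/|J'|)^{N-1}\sup_{J'}|P|$$

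for every $J'\subset J$ of positive measure $|J'|$. Hence, for $0<\eta<1$, the set $\{|P|<cc_P\eta^N\}$ has measure at most $\eta$ in each unit interval.

On the other hand, $Z$ is the Fourier transform of a function of $\log u$ supported in $[-\ell,\ell]$, where $\ell=C\log n$. Thus $\int|Z'|^2\le\ell^2\int|Z|^2$. Summing over a partition of the line into unit intervals,

$$\sum_J\sup_J|Z|^2\le\int|Z|^2+2\int|Z||Z'|\le(1+2\ell)\int|Z|^2 .$$

With $\eta=1/(2+4\ell)$, the set where $|P|<cc_P\eta^N$ therefore carries at most half of $\int|Z|^2$. Off this set we use (4.14). Plancherel's theorem yields

$$\sum_jQ(w_j^\circ)\le Cc_P^{-2}(\log n)^{2N}\sum_mQ\{S^\circ(\cdot,x^{(m)})\}. \tag{4.15}$$

Now let the $x^{(m)}$ be independent copies of $X$. By linear independence, $P$ is nonzero with positive probability. So, for large $b$ and small $c$, there is positive probability that all the points are moderate and $c_P\ge c$. Averaging (4.15) over this event and using (4.13), we get $Q(w_j^\circ)\preceq A^2$. Finally, $\|w_j\|_t^2\le t^{2\lambda}\{Q(w_j^\circ)+A^2\}$ for $t\le T$. □

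*Step 4: Bounds for the system.* Let $\Delta_j$ be the continuous logarithm of $\hat\phi_j/\phi_j$ with $\Delta_j(0)=0$. Then

$$H(u,x)=\sum_j\Delta_j(ux_j)$$

is the continuous logarithm of $\hat\Phi(ux)/\Phi(ux)$. In this step and the next, expectations are restricted to $\max_l|X_l|\le b$, with $b$ large. Primes denote derivatives in $u$.

For $|u|\le1$, the functions $\hat\Phi(uX)$ and $\Phi(uX)$ are bounded away from zero and have bounded derivatives. Lemma 4.2 therefore gives, for each fixed $k$,

$$E\sup_{|u|\le1}|H^{(k)}(u,X)|^2\preceq n^{-1}. \tag{4.16}$$

Since $H^{(k)}(0,x)=\sum_j\Delta_j^{(k)}(0)x_j^k$, it follows that

$$|\Delta_j^{(k)}(0)|\preceq n^{-1/2}\quad\text{if }X_0^k,\dots,X_p^k\text{ are linearly independent}. \tag{4.17}$$

For larger $u$ we use $|\operatorname{Re}H|\le D$ and the identity

$$H'=\frac{\hat\Phi'-\Phi'}{\Phi}-\frac{\hat\Phi'}{\hat\Phi}\cdot\frac{\hat\Phi-\Phi}{\Phi}.$$

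With (4.1), (4.4) and Lemma 4.2, these give

$$E\|\operatorname{Re}H(\cdot,X)\|_t^2+E\|H'(\cdot,X)\|_t^2\preceq(1+t)^{2a}/n . \tag{4.18}$$

We work with $H'$ because the fit controls $\operatorname{Im}H$ only modulo $2\pi$.

*Step 5: Conclusion.* Put $T=n^{1/(2a)}$. Let $\kappa=1$ for part (ii), and $\kappa=a$ for parts (iii) and (iv)(b). In both cases $n^{-1/2}\le T^{-\kappa}$. Define

$$v_j^0(u)=\operatorname{Re}\Delta_j(u),\qquad v_j^1(u)=u\operatorname{Im}\Delta_j'(u).$$

These functions are even and odd, respectively. The sums $\sum_jv_j^\iota(ux_j)$ equal $\operatorname{Re}H$ and $u\operatorname{Im}H'$.

Fix $\iota$, put $m=\lfloor\kappa\rfloor+\iota$, and let $w_j$ be $v_j^\iota$ minus its Taylor polynomial of degree $m$ at zero. By (4.17), the coefficients of that polynomial are $\preceq n^{-1/2}$. When $\kappa=1$, parity leaves only a coefficient of order one, so (C3) suffices for this.

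We apply Lemma 4.4 with $\lambda=\kappa+\iota<m+1$ and $A=C(\log n)^CT^{-\kappa}$. Its independence hypothesis follows from (C3), which the condition in (iii) implies with $s=2$.

For $t\le1$, condition (4.11) follows from (4.16) and Taylor's theorem. For $1\le t\le bT$, it follows from (4.18), the bound on the Taylor coefficients and the inequality $(t/T)^a\le C(t/T)^\kappa$.

For (4.12), note that $|w_j(u)|\le Cu^{m+1}$ on $[0,1]$. This is at most $Au^\lambda$ for $u\le t_0=n^{-C}$, if $C$ is large. On $[T,b^2T]$ we have $|w_j(u)|\preceq u^\iota$, by (C1) and (4.1), which is again the required bound.

Applying the lemma and restoring the Taylor polynomials, we obtain, for $t\le T$,

$$\|v_j^0\|_t\preceq T^{-\kappa}(1+t)^\kappa,\qquad\|v_j^1\|_t\preceq T^{-\kappa}(t+t^{\kappa+1}). \tag{4.19}$$

Moreover,

$$|\operatorname{Im}\Delta_j(t)|\le\int_0^t|v_j^1(u)|\,\frac{du}u\le2\sum_{l\ge0}\|v_j^1\|_{2^{-l}t}.$$

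Since $D_j\le|\Delta_j|$, we conclude that $\|D_j\|_t\preceq T^{-\kappa}(1+t)^{\kappa+1}$. Lemma 4.3, with exponent $\kappa+1$ and frequency $T^{\kappa/(\kappa+1)}$, gives (ii) and (iii).

For symmetric laws $\operatorname{Im}\Delta_j$ is linear, and its slope is $\preceq n^{-1/2}$ by (4.17). The first bound in (4.19) then gives $\|D_j\|_t\preceq\{(1+t)/T\}^a$. Lemma 4.3 yields (iv)(b). □

**4.4. *Proof of Theorem 3.3.***

*Step 1: Change of coordinates.* Lemma 4.2 holds for the larger class. Indeed, the bound $|\Phi_G(u\Theta)|\le C/(1+|u|)$ is still true, and a net for $\Lambda$ adds only $O(\log n)$ to the entropy.

Put $U=\Lambda^TX$, so that $Y=B^TU$. In these coordinates

$$\Phi(\xi)=\prod_j\phi_j(\xi_j),\qquad\hat\Phi(\xi)=\prod_l\hat\phi_l(\gamma_l^T\xi),$$

where the $\gamma_l$ are the columns of $\Gamma=\Lambda^{-1}\hat\Lambda$. Both $\Gamma$ and its inverse are bounded.

The given open set contains a ball of radius $c$ on which $|U_0|\ge c$. There the projective map $X\mapsto U/U_0$ is bi-Lipschitz, uniformly in $\Lambda$. So the law of $U/U_0$ dominates $c$ times that of a vector $X^*$, where $X_0^*=1$ and the other coordinates are uniform on a cube of side $c$ within distance $C$ of the origin. Hence (4.4) and (4.16) hold for the design $X^*$, with $H=\log(\hat\Phi/\Phi)$.

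*Step 2: The mixing matrix.* Let $\kappa_{kj}$ and $\hat\kappa_{kl}$ be the $k$th cumulants of the true and fitted factors, and let $e_j$ be the coordinate vectors. The coefficients of a polynomial of fixed degree are bounded by a multiple of its $L^2$ norm on a cube. So (4.16) at $u=0$ gives, for each fixed $k$,

$$\Big\|\sum_l\hat\kappa_{kl}\gamma_l^{\otimes k}-\sum_j\kappa_{kj}e_j^{\otimes k}\Big\|\preceq n^{-1/2}. \tag{4.20}$$

The univariate laws allowed by (C1) form a compact set on which cumulants are continuous. None of them is Normal or degenerate. Hence there is a constant $k_0$ such that each has a cumulant of modulus at least $c$, of some order $k$ with $3\le k\le k_0$.

Given $l$, choose such an order $k$ for $\hat\phi_l$, and choose $j$ to maximize $|\gamma_l^Te_j|$. Contract (4.20) once with the $l$th row of $\Gamma^{-1}$, and $k-2$ times with $e_j$. The first sum becomes $\hat\kappa_{kl}(\gamma_l^Te_j)^{k-2}\gamma_l$, and the second becomes a multiple of $e_j$. Therefore

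$$|\gamma_l-(\gamma_l^Te_j)e_j|\preceq n^{-1/2}.$$

For large $n$ the map $l\mapsto j$ is a permutation, because $\Gamma^{-1}$ is bounded.

*Step 3: The density.* Put $\tilde\phi_j(u)=\hat\phi_l(u\gamma_l^Te_j)$ and $\tilde\Phi(\xi)=\prod_j\tilde\phi_j(\xi_j)$. The $\tilde\phi_j$ satisfy (C1) with the fitted exponents and a larger constant. By (4.1),

$$\langle\hat\Phi(\xi)/\tilde\Phi(\xi)\rangle\preceq n^{-1/2}|\xi|,\qquad|\xi|\le Cn^{1/2}. \tag{4.21}$$

Thus (4.4) holds with $\tilde\Phi$ in place of $\hat\Phi$. That was the only bound on the fit used to derive (4.10). With $T=n^{1/(2a)}$, Lemma 4.3 gives $\int|\tilde\phi_j-\phi_j|^2\preceq T^{1-2\alpha_j}$. Hence $\int|\tilde\Phi-\Phi|^2\preceq T^{1-2\alpha_*}$.

The lemma also shows that the fitted exponents are within $C/\log n$ of the true ones. So $|\hat\Phi|^2$ and $|\tilde\Phi|^2$ have integrals at most $CT^{1-2\alpha_*}$ over $|\xi|>T$. By (4.21),

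$$\int_{|\xi|\le T}|\hat\Phi-\tilde\Phi|^2\preceq T^2/n=T^{2-2a}\le T^{1-2\alpha_*}.$$

The upper bound follows from Plancherel's theorem.

*Step 4: The lower bound.* Take $\Lambda$ to have columns $e_0$ and $e_0+\eta e_k$, $1\le k\le p$. Choose $\eta>0$ so small that every $U_k$ lies in $[\frac12,\frac32]$. For the design $U$ we have $T_j\asymp n^{1/(2a)}$. Use the hypotheses of Step 3 in Section 4.2, for an index $j$ with $\alpha_j=\alpha_*$. They differ in only one factor, so the $L^2$ distances between their joint densities are a fixed multiple of those between the $f_\omega$. The same application of Assouad's lemma completes the proof. □
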